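# LS²MC-GDA Revisited: A Two-Lemma Proof for Federated Stochastic Multi-Level Compositional Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Souvenir and Gao (2026) introduced LS²MC-GDA for federated multi-level compositional minimax problems under the nonconvex–PL condition. Their main theorem gives sample complexity $O(\kappa^{3/2}/N\epsilon^3)$ and communication complexity $O(\kappa/\epsilon^2)$. We prove it from two short lemmas, using no outside results. One is a deterministic descent inequality. The other concerns a single momentum estimator and applies unchanged to every inner level and to both gradients. The argument needs no weighted error potential and no coupled consensus recursions, and it improves the dependence on the communication period. We state three conventions that the original proof uses implicitly, and show that the theorem is false without any one of them.

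## 1. Introduction

Min–max objectives containing several nested expectations arise in deep AUC maximization and risk-averse portfolio selection, often with data spread over many workers. For such problems, Zhang, Souvenir and Gao (2026), cited below as [ZSG], combine proximal smoothing, recursive momentum and periodic averaging. Their Theorem 3.6 and Corollary 3.7 bound the cost of reaching an $(\epsilon,\epsilon/\sqrt\kappa)$-stationary point.

The proof is long because it controls all errors in one step-by-step inequality. Its potential contains $2K+2$ weighted estimation errors, where $K$ is the number of levels. The weights must also be balanced against coupled consensus recursions. This raises a question:

**Can the estimators be analyzed one at a time, separately from the minimax dynamics?**

They can, once we sum over time. We measure a sequence by how much it moves and by how much the workers disagree in each round. A momentum estimator increases this measure by at most a constant factor, plus noise, so the levels follow by induction. Our contributions are these:

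- We prove the main theorem of [ZSG] from two lemmas (Table 1). Two of its six error terms disappear, and a third improves from $\tau^2$ to $\tau$, where $\tau$ is the communication period.
- We identify conventions missing from the printed statement and prove that each is needed (Section 3.2).

*Table 1. The two proofs.*

| | [ZSG] | This paper |
|---|---|---|
| Lemmas | 14, drawing on four earlier papers | 2, proved in full |
| Error terms in the potential | $2K+2$, with tuned weights | none |
| Estimator recursions | 4 for estimation, 3 for consensus | 1 |
| Upper bounds on step parameters | 18 | 5 |

## 2. Related Work

**Smoothed Minimax Optimization.** The smoothed iteration and the potential $\Psi$ used below are due to Zhang et al. (2020). Yang et al. (2022) adapted them to the PL condition. Lemma B.1 is a condensed, inexact-gradient form of their argument, and (10) is a version of their dual error bound. Our derivation avoids the minimax equality and the Lipschitz continuity of solution maps. Shen et al. (2024) used smoothing in federated learning. Zhang and Gao (2025) treated the single-machine multi-level problem, which is the closest predecessor of [ZSG]. We know of no other proof of the federated theorem.

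**Multi-Level and Federated Variance Reduction.** The estimator is STORM (Cutkosky and Orabona, 2019). It was applied to multi-level problems by Jiang et al. (2022) and to local updates by Khanduri et al. (2021). Zhang et al. (2024) studied federated multi-level minimax problems. Bounding the movement of one level by that of the preceding level is standard, and Jiang et al. (2026) do so in time-summed form on one machine. Our addition is a per-round disagreement seminorm that carries this induction through communication steps. Dahan et al. (2026) note that synchronization leaves a local STORM estimator attached to a stale point, which is the issue behind convention (C3) below.

## 3. Federated Stochastic Multi-Level Compositional Minimax Optimization

### 3.1. Problem Setup

A group of $N$ workers solves

$$\min_x\max_y\ J(x,y):=f(G(x),y),\qquad G=g^{(K)}\circ\cdots\circ g^{(1)}. \tag{1}$$

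Worker $n$ has sample functions $g^{(n,k)}(\cdot;\xi)$ and $f^{(n)}(\cdot,\cdot;\zeta)$. We write $\nabla g$ for the transposed Jacobian.

**Assumption 3.1. [Smoothness]** Each $g^{(n,k)}(\cdot;\xi)$ is $C_g$-Lipschitz and has an $L_g$-Lipschitz Jacobian. Each $f^{(n)}(\cdot,\cdot;\zeta)$ has an $L_f$-Lipschitz gradient and satisfies $\|\nabla_1f^{(n)}\|\le C_f$.

**Assumption 3.2. [Sampling]** On every worker, the samples $g^{(n,k)}$, $\nabla g^{(n,k)}$ and $\nabla f^{(n)}$ are unbiased for $g^{(k)}$, $\nabla g^{(k)}$ and $\nabla f$, with variance at most $\sigma^2$. The noise distributions may differ between workers.

**Assumption 3.3. [PL condition]** The function $\mathcal L(x)=\max_yJ(x,y)$ is finite, $\mathcal L_*=\inf\mathcal L>-\infty$, and $\|\nabla_yJ(x,y)\|^2\ge2\mu(\mathcal L(x)-J(x,y))$.

Put

$$L_G=L_g\sum_{k=0}^{K-1}C_g^{K-1+k},\qquad \ell=\max\{L_f,\ C_g^{2K}L_f+C_fL_G\},\qquad\kappa=\ell/\mu .$$

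As usual we take $\kappa\ge1$. Fix $\omega>\ell$, for instance $\omega=2\ell$. For $w=(x,y,z)$ define

$$F(w)=J(x,y)+\tfrac\omega2\|x-z\|^2,\qquad \psi_d(y,z)=\min_xF,\qquad\psi(z)=\min_x\max_yF,$$

$$\Psi=F-2\psi_d+2\psi,\qquad \mathcal G(w)=\|\nabla_xJ(x,y)\|^2+\kappa\|\nabla_yJ(x,y)\|^2 .$$

Since $F\ge\psi_d$ and $\psi\ge\psi_d$, we have $\Psi\ge\psi\ge\mathcal L_*$. A bar denotes the average over workers, and $\Psi_0=\Psi(w_0)$.

### 3.2. Revisiting the Existing Analysis: Implicit Conventions

With the algorithm parameters of Section 3.3, Theorem 3.6 of [ZSG] asserts that $\frac1T\sum_{t<T}\mathbb E\,\mathcal G(\bar w_t)$ is

$$O\Big(\frac{\kappa\Psi_0}{\gamma_x\eta T}+\frac{\kappa K}{\beta\eta^2NS_0T}+\frac{\kappa K\beta\eta^2}{N}+\frac{\kappa K\tau^2\eta^4\beta\gamma_x^2}{N}+\kappa\tau^4\eta^6\beta^2\gamma_x^2+\kappa\tau^2\eta^4\beta^2\Big). \tag{2}$$

Its proof uses the variance bound for inner function values (Lemmas C.9 and C.10 there). It also discards the final potential, which amounts to normalizing $\mathcal L_*\ge0$. Beyond these routine points, it relies on three conventions.

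**(C1) Common means.** All workers have the same expected functions, as in Assumption 3.2. The last display in the proof of Lemma C.11 of [ZSG] needs this, since it has no heterogeneity term.

**(C2) Fresh Jacobian samples.** The gradient estimator uses samples independent of those that update the inner values. [ZSG] writes one symbol for both, but the proof of its Lemma C.7 treats the gradient samples as conditionally unbiased.

**(C3) Stored query points.** The evaluation subtracted at iteration $t+1$ is taken at the point the worker queried at iteration $t$, even if averaging occurred in between. The pseudocode of [ZSG] can be read as overwriting that point. Its Lemmas C.7–C.10 telescope only if the point is kept.

**Proposition 3.4.** *If any one of (C1)–(C3) is dropped, then (2) is false, even under the step-size conditions of [ZSG, Eq. (44)].*

The counterexamples are in Appendix C and play no role in the convergence proof. We adopt (C1)–(C3) from now on. They change neither the order of operations nor the amount of communication.

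### 3.3. LS²MC-GDA

Every variable below is an $N$-tuple of local values, recorded *before* averaging. At the communication times $t\in\mathcal C=\{\tau,2\tau,\dots\}$, the operator $A_t$ replaces each entry by the average. At other times it is the identity.

The step sizes are $a=\gamma_x\eta$, $b=\gamma_y\eta$ and $c=\gamma_z\eta$. From a common point $w_0$, the algorithm iterates

$$x_{t+1}=A_t(x_t-ap_t),\qquad y_{t+1}=A_t(y_t+bq_t),\qquad z_{t+1}=(1-c)A_tz_t+cx_{t+1}. \tag{3}$$

It then updates $h^{(1)},\dots,h^{(K)},p,q$ in this order. Each is an estimator $Y$ with an input $X$, a rate $\rho$ and an oracle $\phi$:

$$Y_{t+1}=(1-\rho)\big(A_tY_t-\phi(X_t;\xi_{t+1})\big)+\phi(X_{t+1};\xi_{t+1}). \tag{4}$$

The choices are as follows, with $h^{(0)}=x$ and worker indices omitted.

| $Y$ | $X$ | $\rho$ | $\phi(X;\xi)$ |
|---|---|---|---|
| $h^{(k)}$ | $h^{(k-1)}$ | $\alpha\eta^2$ | $g^{(k)}(h^{(k-1)};\xi)$ |
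| $p$ | $(w,h^{(1)},\dots,h^{(K)})$ | $\beta_x\eta^2$ | $\nabla g^{(1)}(h^{(0)};\xi^1)\cdots\nabla g^{(K)}(h^{(K-1)};\xi^K)\nabla_1f(h^{(K)},y;\zeta)+\omega(x-z)$ |
| $q$ | $(y,h^{(K)})$ | $\beta_y\eta^2$ | $\nabla_2f(h^{(K)},y;\zeta)$ |

All draws are independent, except that $p$ and $q$ may share $\zeta$.

With the *local* initialization of [ZSG], each worker sets $Y_0$ to the mean of $S_0$ draws of $\phi(X_0;\xi)$. We also allow *pooled* initialization, in which each $Y_0$ is averaged over workers before the next estimator is computed. Put $\sigma_0^2=\sigma^2/S_0$ in the first case and $\sigma_0=0$ in the second.

As in [ZSG], the parameters $\alpha,\beta_x,\beta_y$ lie within constant factors of a common value $\beta$, and

$$\gamma_y=\gamma_x\frac{(\omega-\ell)^2}{64\ell^2},\qquad\gamma_z=\gamma_x\frac{(\omega-\ell)^3\mu}{1024\cdot96\,\omega\ell^2}. \tag{5}$$

Constants, including those hidden by $\lesssim$ and $\asymp$, depend only on $K,C_g,L_g,C_f,L_f,\omega$ and the ratios of $\alpha,\beta_x,\beta_y$ to $\beta$. In particular, they do not depend on $\mu$ or $N$.

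**Theorem 3.5.** *Let Assumptions 3.1–3.3 and (5) hold. There is a constant $\delta_0\in(0,1]$ such that, whenever*

$$\max\{\alpha,\beta_x,\beta_y\}\,\eta^2\le1,\qquad\gamma_x\le\delta_0\min\Big\{\frac1{\tau\eta},\ \sqrt{\beta N}\Big\}, \tag{6}$$

*the iteration (3)–(4) satisfies, for every $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathcal G(\bar w_t)\lesssim\frac{\kappa(\Psi_0-\mathcal L_*)}{\gamma_x\eta T}+\kappa\sigma^2\Big(\frac1{\beta\eta^2NS_0T}+\frac{\beta\eta^2}N+\tau\beta^2\eta^4\Big)+\frac{\kappa\tau\sigma_0^2}T. \tag{7}$$

*The last term can be omitted if the initialization is pooled or if $\tau\beta\eta^2N\lesssim1$.*

**Corollary 3.6.** *Let $0<\epsilon\le\sqrt\kappa/N$. Choose*

$$\gamma_x=\delta_0,\quad\alpha=\beta_x=\beta_y=\frac1N,\quad\eta=\frac{N\epsilon}{\sqrt\kappa},\quad\tau=\Big\lfloor\frac1\eta\Big\rfloor,\quad S_0=\Big\lceil\frac1\eta\Big\rceil,\quad T=\Big\lceil\frac{\kappa^{3/2}}{N\epsilon^3}\Big\rceil .$$

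*Then the left side of (7) is $\lesssim(\Psi_0-\mathcal L_*+\sigma^2)\epsilon^2$. Thus a uniformly random averaged iterate is $(O(\epsilon),O(\epsilon/\sqrt\kappa))$-stationary in mean square. The cost is $O(\kappa^{3/2}/N\epsilon^3)$ samples per worker and $O(\kappa/\epsilon^2)$ communication rounds.*

*Remark 3.7 (Comparison of bounds).* The proof in [ZSG] imposes $\beta\asymp1/N$ and $\tau\eta\lesssim1$ in its Eq. (26). These give $\tau\beta\eta^2N\lesssim1$, so (7) implies (2) throughout that range. With pooled initialization, (7) implies (2) for every $\beta$.

*Remark 3.8 (Comparison of conditions).* Each bound in (6) appears in [ZSG, Eq. (44)], up to the value of $\delta_0$. We do not match that paper's numerical thresholds. Its parameter choices satisfy (6) after $\gamma_x$ is multiplied by a fixed constant, which changes no rate. Its Eq. (44) also forces $\gamma_x\lesssim\sqrt\alpha$. We do not need this restriction, so a constant $\gamma_x$ is admissible when $\alpha=1/N$, as linear speedup requires.

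**Proof Sketch.** Let $M^2=\sum_t\mathbb E\|\bar w_{t+1}-\bar w_t\|^2$.

- *Smoothed property (Lemma B.1).* The decrease of $\Psi$ pays for the stationarity measure and for $M^2/a$, up to $a$ times the total squared gradient error.
- *Federated property (Lemma B.2).* Applied level by level, this lemma bounds that error by a constant times $(\tau+1/\beta\eta^2N)M^2$, plus noise.

Condition (6) makes the $M^2$ term in the error smaller than the one gained by descent. The complete proof is in Appendices A and B.

## 4. Conclusion

The convergence theorem for LS²MC-GDA follows from one descent inequality and one estimator inequality. The second uses only that each oracle is Lipschitz, has bounded variance and has a common mean, so it applies to other chains of local momentum estimators. We have not treated the separate stage-wise algorithm of [ZSG, Theorem 3.8].

## A. Notations

For a random $N$-tuple $X$, let

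$$X^\perp=(X^{(n)}-\bar X)_n,\qquad |X|^2=\frac1N\sum_n\mathbb E\|X^{(n)}\|^2 .$$

A single vector is identified with a constant tuple.

Split $\{0,\dots,T\}$ into the rounds $I_0=\{0,\dots,\tau\}$ and $I_j=\{j\tau+1,\dots,(j+1)\tau\}$ for $j\ge1$, truncating at $T$. Only the last element of a round can be a communication time. For a sequence $X=(X_t)$ define

$$|X|_T^2=\sum_{t=0}^T|X_t|^2,\qquad M(X)^2=\sum_{t=1}^T|X_t-X_{t-1}|^2,\qquad D(X)^2=\sum_j\max_{t\in I_j}|X_t^\perp|^2 .$$

The *movement* $M$ and the *disagreement* $D$ are seminorms, and so is $V=M+D$. We abbreviate

$$R=\beta\eta^2\sigma\sqrt T+\sigma_0,\qquad H=\tau+\frac1{\beta\eta^2N},\qquad B=\frac{\sigma^2}{\beta\eta^2NS_0}.$$

## B. Appendix: LS²MC-GDA

### B.1. Smoothed Property

**Lemma B.1.** *There is a constant $C_1$ such that the following holds whenever $a$ is below a sufficiently small constant. For any point $w$ and any vectors $p,q$, the step $\Delta=(-ap,\ bq,\ c(x-ap-z))$ satisfies*

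$$\Psi(w+\Delta)-\Psi(w)\le-\frac1{C_1}\Big(\frac a\kappa\mathcal G(w)+\frac{\|\Delta\|^2}a\Big)+C_1a\,\|(p,q)-\nabla_{x,y}F(w)\|^2 .$$

*Proof.* By the chain rule, $G$ is $C_g^K$-Lipschitz and has an $L_G$-Lipschitz Jacobian. Expanding first $f$ and then $G$ gives, for all $w$ and $\delta$,

$$\Big|F(w+\delta)-F(w)-\langle\nabla F(w),\delta\rangle-\frac\omega2\|\delta_x-\delta_z\|^2\Big|\le\frac\ell2\big(\|\delta_x\|^2+\|\delta_y\|^2\big). \tag{8}$$

Hence $F(\cdot,y,z)$ and $P=\max_{y'}F(\cdot,y',z)$ are strongly convex with modulus $\lambda=\omega-\ell$. Let $x^\circ$ and $\hat x$ be their respective minimizers. Write $(u,v,s)=\nabla F(w)$, so that $s=\omega(z-x)$, and put $v^\circ=\nabla_yJ(x^\circ,y)$.

The map $\nabla_yJ$ is Lipschitz in $x$ with constant $L_fC_g^K\le\ell$. Thus

$$\|v^\circ-v\|\le\ell\|x^\circ-x\|\le\frac\ell\lambda\|u\|. \tag{9}$$

Since $F(\hat x,y,z)\le P(\hat x)\le P(x^\circ)$, strong convexity and the PL condition give

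$$\frac\lambda2\|\hat x-x^\circ\|^2\le P(x^\circ)-F(x^\circ,y,z)\le\frac{\|v^\circ\|^2}{2\mu}. \tag{10}$$

Next we expand $\psi$ and $\psi_d$. For $\psi$, use $\hat x$ as a trial point. For $\psi_d$, apply (8) at $(x^\circ,y,z)$ and minimize over $\delta_x$. This yields

$$\psi(z+\Delta_z)\le\psi(z)+\omega\langle z-\hat x,\Delta_z\rangle+\tfrac\omega2\|\Delta_z\|^2,$$

$$\psi_d(y+\Delta_y,z+\Delta_z)\ge\psi_d(y,z)+\langle v^\circ,\Delta_y\rangle+\omega\langle z-x^\circ,\Delta_z\rangle-\tfrac\ell2\|\Delta_y\|^2-\tfrac{\omega\ell}{2\lambda}\|\Delta_z\|^2 .$$

Combine these with (8) at $w$, and note that $\Delta_z=-\frac c\omega(s-\omega\Delta_x)$. For a constant $C$,

$$\Psi(w+\Delta)-\Psi(w)\le-a\langle u,p\rangle-b\langle v+2(v^\circ-v),q\rangle-\frac c\omega\langle s+2\omega(x^\circ-\hat x),\,s-\omega\Delta_x\rangle+C\|\Delta\|^2 .$$

To each inner product apply the elementary inequality

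$$-\langle m+r,d\rangle\le-\tfrac12\|m\|^2-\tfrac14\|d\|^2+\tfrac12\|d-m\|^2+\|r\|^2,$$

with $m=u,v,s$ in turn. Put $Q=a\|u\|^2+b\|v\|^2+\frac c\omega\|s\|^2$. By (5), $b=a\lambda^2/(64\ell^2)$ and $c=b\lambda\mu/(1536\,\omega)$. So (9) and (10) bound the terms involving $r$:

$$4b\|v^\circ-v\|^2+4c\omega\|x^\circ-\hat x\|^2\le\frac{a\|u\|^2}{16}+\frac{b\|v^\circ\|^2}{384}\le\frac Q{16}+\frac Q{192}\le\frac Q4 .$$

Therefore

$$\begin{aligned}\Psi(w+\Delta)-\Psi(w)\le{}&-\frac Q4-\frac14\Big(\frac{\|\Delta_x\|^2}a+\frac{\|\Delta_y\|^2}b+\frac{\omega\|\Delta_z\|^2}c\Big)\\&+\frac a2\|p-u\|^2+\frac b2\|q-v\|^2+\Big(C+\frac{c\omega}2\Big)\|\Delta\|^2 .\end{aligned}$$

We have $b\asymp a$ and $c\asymp a/\kappa\le a$. The first bracket is thus $\gtrsim\|\Delta\|^2/a$, and half of its contribution absorbs the last term when $a$ is small. Finally, $\mathcal G(w)=\|u+s\|^2+\kappa\|v\|^2\lesssim\kappa Q/a$. ∎

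### B.2. Federated Property

Every oracle in (4) has Lipschitz constant $\lesssim1$ and variance $\lesssim\sigma^2$. For $h^{(k)}$ and $q$ this is assumed. For $p$, the $K+1$ factors are bounded and Lipschitz, and both claims follow by changing one factor at a time. The factors are independent, so the mean of their product is the product of their means.

Thus each oracle has a Lipschitz mean $\phi(\cdot)$ common to all workers. By induction on $t$, all iterates are square integrable.

**Lemma B.2.** *Every estimator (4) with $\rho\le1$ satisfies*

$$\text{(i)}\quad V(Y)\lesssim V(X)+R,\qquad\qquad\text{(ii)}\quad|\bar Y-\phi(\bar X)|_T^2\lesssim H\big(V(X)^2+R^2\big)+B .$$

*Proof.* Since $\phi$ is common to all workers,

$$|\phi(X_t)^\perp|^2+\big|\overline{\phi(X_t)}-\phi(\bar X_t)\big|^2=|\phi(X_t)-\phi(\bar X_t)|^2\lesssim|X_t^\perp|^2 .$$

Also $M(\phi(X))\lesssim M(X)$, and each round has at most $2\tau$ elements. Hence

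$$V(\phi(X))\lesssim V(X),\qquad\big|\overline{\phi(X)}-\phi(\bar X)\big|_T^2\lesssim\tau D(X)^2. \tag{11}$$

It remains to study $e_t=Y_t-\phi(X_t)$. Let $\tilde\phi_t=\phi(\cdot;\xi_t)-\phi$. Then (4) reads

$$e_t=(1-\rho)\big(A_{t-1}Y_{t-1}-\phi(X_{t-1})\big)+\nu_t,\qquad\nu_t=\tilde\phi_t(X_t)-\tilde\phi_t(X_{t-1})+\rho\,\tilde\phi_t(X_{t-1}). \tag{12}$$

Both inputs are determined before $\xi_t$ is drawn. Given all earlier draws, the $\nu_t^{(n)}$ are centered and independent across workers. They are therefore pairwise orthogonal in $L^2$ over all pairs $(t,n)$, and orthogonal to the entries of $e_0$. Setting $\nu_0=0$, we have

$$|\nu|_T\lesssim M(X)+\rho\sigma\sqrt T\lesssim V(X)+R. \tag{13}$$

Either initialization gives $|e_0|\lesssim\sigma$, $|e_0^\perp|\lesssim\sigma_0$ and $|\bar e_0|^2\lesssim\sigma^2/(NS_0)$. We now read (12) in three ways.

*Mean.* Averaging preserves means, so $\bar e_t=(1-\rho)\bar e_{t-1}+\bar\nu_t$. Orthogonality gives $|\bar\nu_t|^2=|\nu_t|^2/N$. Using it again, with $\sum_{i\ge0}(1-\rho)^{2i}\le1/\rho$, we get

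$$|\bar e|_T^2\le\frac1\rho\Big(|\bar e_0|^2+\frac{|\nu|_T^2}N\Big).$$

Together with (11) and (13), this proves (ii).

*Disagreement.* At a communication time, $(A_tY_t)^\perp=0$. So for $t\in I_j$ with $j\ge1$,

$$e_t^\perp=-(1-\rho)^{t-j\tau}\phi(X_{j\tau})^\perp+\sum_{i=j\tau+1}^t(1-\rho)^{t-i}\nu_i^\perp .$$

For $j=0$ the first term is $(1-\rho)^te_0^\perp$ instead. By orthogonality, the squared norm of the sum is at most $\sum_{i\in I_j}|\nu_i|^2$. Take the maximum in each round and sum over rounds, noting that $j\tau\in I_{j-1}$:

$$D(e)\le|e_0^\perp|+D(\phi(X))+|\nu|_T .$$

By (11) and (13), $D(Y)\lesssim V(X)+R$.

*Movement.* Write (12) as $e_t=(1-\rho)e_{t-1}+r_t$, where $r_0=0$ and

$$r_t=\nu_t-(1-\rho)\mathbf 1_{\{t-1\in\mathcal C\}}Y_{t-1}^\perp .$$

Each round contains at most one communication time, so $|r|_T\le|\nu|_T+D(Y)$. Unrolling gives $e_t=(1-\rho)^te_0+\sum_{i<t}(1-\rho)^ir_{t-i}$. The triangle inequality then gives $\rho|e|_T\le\rho\sqrt{T+1}\,|e_0|+|r|_T$. Since $e_t-e_{t-1}=r_t-\rho e_{t-1}$,

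$$M(e)\le2|r|_T+\rho\sqrt{T+1}\,|e_0|\lesssim V(X)+R .$$

By (11), the same bound holds for $M(Y)$. This proves (i). ∎

### B.3. Proof of Theorem 3.5

By (6), $a\le\tau a\le\delta_0$. Below, $\delta_0$ is required to be smaller than finitely many constants.

**Step I: Pass through the levels.** Let $U=(w,h^{(1)},\dots,h^{(K)},p,q)$. The input of each estimator consists of blocks that precede it in $U$. Applying Lemma B.2(i) $K+2$ times gives

$$V(U)\lesssim V(w)+R. \tag{14}$$

**Step II: Pass to the averaged iterate.** Equation (3) says that $w_{t+1}=A_t(w_t+ad_t)$, where

$$d_t=\big(-p_t,\ \tfrac baq_t,\ \tfrac ca(x_t-ap_t-z_t)\big).$$

This is a linear function of $U_t$ with bounded coefficients, so $D(d)\lesssim V(U)$.

In each round, $w^\perp$ starts at zero and receives at most $\tau$ increments $ad_t^\perp$. It is then reset to zero. Hence

$$D(w)\le\tau aD(d),\qquad M(w^\perp)\le a\sqrt\tau D(d)+D(w).$$

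It follows that $V(w)\le M(\bar w)+3\tau aD(d)$. Substituting into (14) gives $V(U)\lesssim M(\bar w)+R+\delta_0V(U)$. Since $V(U)$ is finite, for small $\delta_0$ we obtain

$$V(U)\lesssim M(\bar w)+R. \tag{15}$$

**Step III: Complete the proof.** Let $G^{(k)}=g^{(k)}\circ\cdots\circ g^{(1)}$, with $G^{(0)}$ the identity. Then

$$|\bar h^{(k)}-G^{(k)}(\bar x)|_T\le|\bar h^{(k)}-g^{(k)}(\bar h^{(k-1)})|_T+C_g|\bar h^{(k-1)}-G^{(k-1)}(\bar x)|_T .$$

The mean oracles of $p$ and $q$ are Lipschitz. When $h^{(k)}=G^{(k)}(x)$ for all $k$, they equal $\nabla_xF(w)$ and $\nabla_yF(w)$. So the gradient error is at most a constant times the sum of the $K+2$ errors $|\bar Y-\phi(\bar X)|_T$. Lemma B.2(ii) and (15) give

$$|(\bar p,\bar q)-\nabla_{x,y}F(\bar w)|_T^2\lesssim H\big(M(\bar w)^2+R^2\big)+B. \tag{16}$$

The averaged iterates take exactly the step of Lemma B.1, with directions $\bar p_t,\bar q_t$. Sum that lemma over $t<T$, use $\Psi\ge\mathcal L_*$, take expectations and insert (16):

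$$\frac a\kappa\sum_{t<T}\mathbb E\,\mathcal G(\bar w_t)+\frac{M(\bar w)^2}a\lesssim\Psi_0-\mathcal L_*+a^2H\,\frac{M(\bar w)^2}a+a(HR^2+B).$$

By (6), $a^2H=\tau a^2+\gamma_x^2/(\beta N)\le2\delta_0^2$. For small $\delta_0$, the movement term on the right is absorbed by the one on the left. Finally, since $\sigma_0^2\le\sigma^2/S_0$,

$$HR^2+B\lesssim T\sigma^2\Big(\tau\beta^2\eta^4+\frac{\beta\eta^2}N\Big)+\tau\sigma_0^2+B .$$

Multiplying by $\kappa/(aT)$ proves (7). The term $\tau\sigma_0^2$ vanishes for pooled initialization, and it is $\lesssim B$ when $\tau\beta\eta^2N\lesssim1$. ∎

**Proof of Corollary 3.6.** Here $\eta\le1$, $\tau\eta\le1$ and $\beta N=1$. So (6) holds and the last term of (7) can be omitted. The remaining terms satisfy

$$\frac\kappa{\eta T}\le\epsilon^2,\qquad\frac\kappa{\eta^2S_0T}\le\epsilon^2,\qquad\frac{\kappa\eta^2}{N^2}=\epsilon^2,\qquad\frac{\kappa\tau\eta^4}{N^2}\le\epsilon^2 .$$

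Moreover, $S_0\le T$ and $T/\tau\le2\eta T\le4\kappa/\epsilon^2$. ∎

## C. Appendix: Necessity of the Conventions

We prove Proposition 3.4. All examples are scalar and have $K=\tau=1$ and $\omega=2\ell$. They do not depend on $y$, so the PL condition holds with $\mu=\ell$, and $\Psi=F$.

Take $\alpha=\beta_x=\beta_y=1$. Then [ZSG, Eq. (44)] holds, uniformly in $N$, for a fixed small $\gamma_x$ and all small $\eta$.

**Without (C1).** Take two workers and no noise. Worker 1 has $g(x)=2x$ and $f=0$. Worker 2 has $g=0$ and $f(u,y)=2+2\sin u$. The objective in [ZSG, Eq. (1)] averages the inner and outer functions separately, so it equals $1+\sin x$.

Both local chain-rule gradients vanish identically. From $x_0=z_0=0$ the algorithm never moves, and $\mathcal G\equiv1$. But (2) tends to zero as $T\to\infty$ and then $\eta\to0$.

**Without (C2) or without (C3).** One construction covers both cases. Set $\pi(r)=4r$ if the Jacobian reuses the value sample. Set $\pi(r)=|r|$ if the query points are overwritten by their averages. Let

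$$T=\lfloor1/(3\eta^2)\rfloor,\qquad d=1/T,\qquad m=-d/a-\omega d(1-c)/c .$$

For small $\eta$ we have $-1\le m<0$.

Let $g(x;\xi)=x+\xi\theta(x)$, where $\xi$ is a uniform sign and $\theta$ is a fixed smooth, compactly supported function equal to $x/4$ on $[-1,2]$. Define

$$\chi(td+r)=m-td/4+\pi(r)\qquad(t=0,\dots,T,\ \ |r|\le d/3).$$

Set $\chi=0$ outside $(-1,2)$ and interpolate linearly on the remaining intervals. Then $|\chi|\le3$ and $\chi$ is $9$-Lipschitz. So $f(u,y)=6+\int_0^u\chi$ is nonnegative, and Assumptions 3.1–3.3 hold with constants independent of $\eta$ and $N$.

Start from $x_0=0$ and $z_0=-d(1-c)/c$. Take $S_0=N$ and let $N\to\infty$ with $\eta$ fixed. The horizon is fixed, the updates are Lipschitz and the samples are bounded. By induction on $t$, replacing worker averages by expectations therefore causes an error that vanishes in $L^2$. We claim that in the limit, for $t\le T$,

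$$x_t=\bar h_t=td,\qquad x_t-z_t=d(1-c)/c,\qquad\bar p_t-\omega(x_t-z_t)=m .$$

This holds at $t=0$. If it holds at $t<T$, then $\bar p_t=-d/a$, which gives the claims for $x_{t+1}$ and $z_{t+1}$. Since $\rho=\eta^2\le d/3$, a worker's new inner estimate is

$$h_{t+1}=x_{t+1}+\xi r_t,\qquad r_t=\tfrac14\big(x_{t+1}-(1-\rho)x_t\big)\in[0,d/3].$$

Thus $\bar h_{t+1}=x_{t+1}$.

In the update of $p$, the added chain-rule term is $(1+\xi'/4)\chi(x_{t+1}+\xi r_t)$. Here $\xi'=\xi$ in the first case, and $\xi'$ is independent of $\xi$ in the second. In both cases its mean is $\chi(x_{t+1})+r_t$.

The subtracted term has mean $\chi(x_t)$. In the first case this is because $\pi$ is odd. In the second it is because the query point is $\bar h_t=x_t$. Hence

$$\bar p_{t+1}-\omega(x_{t+1}-z_{t+1})=(1-\rho)\big(m-\chi(x_t)\big)+\chi(x_{t+1})+r_t=m,$$

which proves the claim.

The limiting average of $\mathcal G$ is $\frac1T\sum_{t<T}(m-td/4)^2$, which is at least $1/50$ for small $\eta$. Since $\Psi_0=O(1)$, the limit of (2) is $O(\eta)$. So (2) fails. The same calculation, with limiting rate $\rho=0$, shows that it also fails for $\alpha=\beta_x=\beta_y=1/N$ with $\gamma_x$ fixed. ∎
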